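# The exact tolerance of the double backward method to unequal power-law indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the indices $\lambda_n$ and $\mu_n$ of the double backward method for $0\in(A+B)x$ may differ, where $A$ and $B$ are maximal monotone. Let $\lambda_n=n^{-a}$ with $1/2<a<1$, let $\mu_n$ be comparable to $\lambda_n$, and put $D_n=\sum_{k>n}(\lambda_k-\mu_k)$. We prove that the bound
$$D_n=O\big((n\log n)^{-1/2}(\log^*n)^{-\gamma}\big)$$
guarantees weak ergodic convergence for all solvable problems with $A+B$ maximal monotone if and only if $\gamma>1/2$. Here $\log^*$ is the inverse of the tower function. If $\operatorname{dom}(A)$ meets the interior of $\operatorname{dom}(B)$, then $D_n=O((n\log n)^{-1/2})$ suffices, and this rate cannot be relaxed by any factor tending to infinity. The counterexamples are infinite-dimensional.

*2020 Mathematics Subject Classification.* 47H05, 47J25, 65K05.

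*Key words and phrases.* Maximal monotone operator, double backward method, ergodic convergence, constraint qualification, counterexample.

## 1. Introduction

Let $A$ and $B$ be maximal monotone operators in a real Hilbert space $H$, and suppose that the solution set $S$ of
$$0\in(A+B)x \tag{1.1}$$
is nonempty. Splitting methods approach $S$ through separate resolvent steps for $A$ and $B$. The Peaceman–Rachford and Douglas–Rachford methods [10] combine these steps with reflections. The double backward method simply composes them and averages the iterates:
$$x^n=J_B^{\mu_n}J_A^{\lambda_n}x^{n-1},\qquad z^n=\frac{\sum_{k=1}^n\lambda_kx^k}{\sum_{k=1}^n\lambda_k}. \tag{1.2}$$

Assume that $A+B$ is maximal monotone. Passty [11] showed that $\{z^n\}$ converges weakly to a solution when $\lambda_n=\mu_n$ and $\{\lambda_n\}\in\ell^2\setminus\ell^1$. Incremental and stochastic relatives of his method are treated in [4, 5]. Altwaijry, Chebbi and Xu [1] allowed two different sequences in $\ell^2\setminus\ell^1$, provided that $\sum|\lambda_n-\mu_n|<\infty$.

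We ask how much more mismatch the method can bear. The constant operators $A=v=-B$ give $x^n=x^0-v\sum_{k\le n}(\lambda_k-\mu_k)$, so any improvement on [1] has to use cancellation. We therefore let the series converge conditionally and measure its tails,
$$D_n=\sum_{k>n}(\lambda_k-\mu_k).$$

For $\lambda_n=n^{-a}$, $1/2<a<1$, and $\mu_n$ comparable to $\lambda_n$, we find exactly which rates of decay of $D_n$ guarantee convergence (Theorem 3.2). Under Rockafellar's qualification [12],
$$\operatorname{dom}(A)\cap\operatorname{int}\operatorname{dom}(B)\ne\emptyset, \tag{Q}$$
the critical rate is $(n\log n)^{-1/2}$, and this rate itself is allowed. If we know only that $A+B$ is maximal, this rate fails. An additional factor $(\log^*n)^{-\gamma}$ restores convergence precisely when $\gamma>1/2$. Thus (Q) affects the admissible indices in a way that maximality of the sum does not explain.

The closest earlier result known to us is that of [1]. Handling oscillating perturbations through their partial sums is a familiar idea in stochastic approximation [9]. In our setting, summation by parts alone calls for $\sum D_n^2<\infty$, which none of the above rates implies. We go further by showing that errors made on widely separated time scales are almost orthogonal, in the spirit of Cotlar's lemma [7]. Our main example shows that the remaining correlation really can accumulate. It uses the established device of prescribing an orbit and then extending the operator; see [8] and, recently, [3]. The additional work is to encode a sequence of different rotations in one operator while keeping $A+B$ maximal.

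## 2. Preliminaries

Write $J_A^\lambda=(I+\lambda A)^{-1}$. We use the following standard facts [2, 6].

* The resolvents of a maximal monotone operator are everywhere defined and firmly nonexpansive.
* Every monotone operator has a maximal monotone extension.
* A monotone operator is locally bounded in the interior of its domain.
* If $A$ and $B$ are maximal monotone and satisfy (Q), then $A+B$ is maximal monotone. In particular, adding a continuous affine monotone map preserves maximality.

**Lemma 2.1** ([11]; see also [1, Lemma 3.2]). *Let $\sum\lambda_n=\infty$, and let $z^n$ be the averages in (1.2). Suppose that $S\neq\emptyset$, that $\lim\|x^n-u\|$ exists for each $u\in S$, and that all weak cluster points of $\{z^n\}$ lie in $S$. Then $\{z^n\}$ converges weakly to a point of $S$.*

Throughout the paper,
$$\varepsilon_n=(n\log n)^{-1/2}\quad(n\ge2),\qquad T_1=2,\quad T_{m+1}=2^{T_m},\qquad \log^*n=\min\{m:T_m\ge n\}.$$
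Any hypothesis on $D_n$ includes the convergence of the series defining it. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. The Double Backward Method

The result of Altwaijry, Chebbi and Xu reads as follows. We make explicit the maximality of $A+B$, which their proof uses.

**Theorem 3.1** ([1, Theorem 3.4]). *Let $A$, $B$ and $A+B$ be maximal monotone, with $S\ne\emptyset$. If $\{\lambda_n\},\{\mu_n\}\in\ell^2\setminus\ell^1$ and $\{\lambda_n-\mu_n\}\in\ell^1$, then $\{z^n\}$ converges weakly to a point of $S$.*

Our main result replaces absolute summability by a rate for the tails.

**Theorem 3.2.** *Let $\lambda_n=n^{-a}$ with $1/2<a<1$. Let $\{\phi_n\}$ be positive and monotone, with $\phi_n\ge1/\log n$ for large $n$. Call a positive sequence $\{\mu_n\}$ admissible if $\mu_n/\lambda_n$ is bounded above and away from zero, and $D_n=O(\phi_n\varepsilon_n)$.*

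(a) *The averages converge weakly to a solution for every admissible $\{\mu_n\}$, every $x^0$, and every solvable problem (1.1) with $A$, $B$, $A+B$ maximal monotone if and only if*
$$\sum_{m=1}^\infty\phi_{T_m}^2<\infty. \tag{3.1}$$

(b) *The same assertion, restricted to problems satisfying* (Q), *holds if and only if $\{\phi_n\}$ is bounded.*

*In either case, if the condition fails, there is a counterexample in a separable Hilbert space with $\mu_n/\lambda_n\to1$ and $\|z^n\|\to\infty$ for every $x^0$.*

For $\phi_n=(\log^*n)^{-\gamma}$, the series in (3.1) is $\sum m^{-2\gamma}$. This gives the threshold stated in the abstract.

In this section we prove sufficiency, for a larger class of indices. Assume that
$$c\,n^{-b}\le\lambda_n,\mu_n\le Cn^{-a},\qquad |D_n|\le\sigma_n:=C\phi_n\varepsilon_n\quad(n\ge2), \tag{3.2}$$
where $1/2<a\le1$, $b\ge a$, and $\{\phi_n\}$ is positive and nonincreasing. Put
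$$y^n=J_A^{\lambda_n}x^{n-1},\quad p_n=x^{n-1}-y^n,\quad q_n=y^n-x^n,\quad d_n=x^{n-1}-x^n,\quad\delta_n=\lambda_n-\mu_n.$$
Thus $p_n\in\lambda_nAy^n$, $q_n\in\mu_nBx^n$ and $\delta_n=D_{n-1}-D_n$.

**Lemma 3.3.** *Let $A$ and $B$ be maximal monotone, with $S\neq\emptyset$. Assume (3.2) and either (3.1) or* (Q). *Then $\sum\|q_n\|^2<\infty$, the series $\sum\delta_ny^n$ converges in norm, and $\lim\|x^n-u\|$ exists for every $u\in S$.*

*Proof.* By translation we may take $u=0$. Choose $v\in A0$ with $-v\in B0$. By monotonicity,
$$h_n:=\langle p_n-\lambda_nv,y^n\rangle+\langle q_n+\mu_nv,x^n\rangle\ge0.$$
Expanding the squares gives
$$\|x^{n-1}\|^2-\|x^n\|^2=\|p_n\|^2+\|q_n\|^2+2h_n+2\langle v,\delta_ny^n+\mu_nq_n\rangle. \tag{3.3}$$
Fix $N$ and define $R=R_N\ge1$ by
$$R^2=1+\max_{0\le n\le N}\|x^n\|^2+\sum_{n\le N}\big(\|p_n\|^2+\|q_n\|^2+h_n\big).$$
All constants below are independent of $N$.

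*Step 1: blocks.* Let $\eta=a-1/2$, fix an integer $P\ge2(b+1)/\eta$, and put
$$n_j=2^{P^j},\qquad I_j=\{n:n_j<n\le\min(n_{j+1},N)\}.$$
Comparison with integrals gives
$$\sum_{I_j}\sigma_n^2\le C\phi_{n_j}^2,\qquad \sigma_{n_j}+\sum_{I_j}\sigma_nn^{-a}+\Big(\sum_{I_j}n^{-2a}\Big)^{1/2}\le Cn_j^{-\eta}.$$
Since $\sigma_n$ decreases, summation by parts also gives $\|\sum_{I_j}\sigma_nd_n\|\le CRn_j^{-\eta}$. Set
$$W_j=\sum_{I_j}\delta_ny^n,\qquad E_j=\sum_{I_j}\|d_n\|^2,\qquad Q_j=\sum_{I_j}\sigma_n\|q_n\|.$$
From $\delta_ny^n=D_{n-1}x^{n-1}-D_nx^n-D_nd_n-\delta_np_n$ we obtain
$$\Big\|W_j+\sum_{I_j}D_nd_n\Big\|\le CRn_j^{-\eta},\qquad \|W_j\|^2\le C\phi_{n_j}^2E_j+CR^2n_j^{-2\eta}. \tag{3.4}$$

*Step 2: almost orthogonality.* For $k,n\le N$, monotonicity between the $k$th and $n$th iterates yields
$$\langle p_n,y^k\rangle\le\langle p_n,y^n\rangle+CR^2k^bn^{-a},\qquad \langle q_n,x^k\rangle\le\langle q_n,x^n\rangle+CR^2k^bn^{-a}.$$
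Adding, and using $y^k=x^k+q_k$, we get
$$\langle d_n,y^k\rangle\le\pi_n:=h_n+CR^2k^bn^{-a}+\|q_k\|\|q_n\|.$$
As $\pi_n\ge0$, this implies $|\langle d_n,y^k\rangle|\le2\pi_n-\langle d_n,y^k\rangle$. Multiply by $\sigma_n$, sum over $I_j$, and use (3.4). The result is
$$|\langle W_j,y^k\rangle|\le CR^2k^bn_j^{-\eta}+2\|q_k\|Q_j.$$
Now multiply by $|\delta_k|$ and sum over $k\in I_i$. If $j\ge i+2$, then $n_{i+1}^{b+1}\le n_j^{\eta/2}$, so
$$|\langle W_i,W_j\rangle|\le CR^2n_j^{-\eta/2}+CRn_i^{-\eta}Q_j\qquad(j\ge i+2). \tag{3.5}$$

*Step 3: adding the blocks.* We claim that there are numbers $\gamma_m\to0$, independent of $N$, such that
$$\Big\|\sum_{j\ge T_m}W_j\Big\|\le C\Big(\sum_{j\ge T_m}E_j\Big)^{1/2}+\gamma_mR^{3/2}. \tag{3.6}$$
In the expansion of $\|\sum W_j\|^2$, the terms with $|i-j|\le1$ contribute at most $3\sum\|W_j\|^2$. We estimate the other terms by (3.5).

Assume (3.1). The Cauchy–Schwarz inequality gives $Q_j\le CR$. Hence
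$$\Big\|\sum_{T_l\le j<T_{l+1}}W_j\Big\|\le C\phi_{T_l}\Big(\sum_{T_l\le j<T_{l+1}}E_j\Big)^{1/2}+CR\,T_{l+1}n_{T_l}^{-\eta/4}.$$
The numbers $T_{l+1}n_{T_l}^{-\eta/4}=2^{T_l-\eta P^{T_l}/4}$ are summable. Summing over $l\ge m$ and applying Cauchy–Schwarz with (3.1) proves (3.6).

Assume (Q) instead. Choose $u_0\in\operatorname{dom}(A)$ and $\epsilon>0$ so that the closed ball of radius $\epsilon$ about $u_0$ lies in $\operatorname{dom}(B)$ and $B$ is bounded on it. Test the monotonicity of $A$ at $u_0$, and that of $B$ at $u_0+\epsilon q_n/\|q_n\|$ (at $u_0$ if $q_n=0$). Adding the two inequalities gives
$$\epsilon\|q_n\|\le h_n-\langle d_n,u_0\rangle+CRn^{-a}.$$
Therefore $Q_j\le CR^2n_j^{-\eta}$, and the right side of (3.5) is at most $CR^3n_j^{-\eta/2}$. Since $\sum_jjn_j^{-\eta/2}<\infty$, we again obtain (3.6).

*Step 4: conclusion.* Taking $m=1$ in (3.6) shows that $\|\sum_{n\le N}\delta_ny^n\|\le CR_N^{3/2}$ for every $N$. Also $\sum_{n\le N}\mu_n\|q_n\|\le CR_N$. Summing (3.3) up to each $N'\le N$ now gives $R_N^2\le CR_N^{3/2}$, so $\{R_N\}$ is bounded.

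In particular, $\sum\|q_n\|^2$ and $\sum\|d_n\|^2$ are finite. The right side of (3.6) thus tends to zero as $m\to\infty$, uniformly in $N$, and $\sum\delta_ny^n$ converges. Every term on the right of (3.3) now has a convergent series, so $\lim\|x^n\|$ exists. ∎

**Theorem 3.4.** *Let $A$, $B$ and $A+B$ be maximal monotone, with $S\neq\emptyset$. Assume (3.2), $\sum\lambda_n=\infty$, and either (3.1) or* (Q). *Then $\{z^n\}$ converges weakly to a point of $S$.*

*Proof.* Let $v^1\in Au$ and $v^2\in Bu$. By monotonicity,
$$\begin{aligned}\tfrac12\big(\|x^{n-1}-u\|^2-\|x^n-u\|^2\big)&\ge\lambda_n\langle v^1,y^n-u\rangle+\mu_n\langle v^2,x^n-u\rangle\\&=\lambda_n\langle v^1+v^2,x^n-u\rangle+\lambda_n\langle v^1,q_n\rangle-\delta_n\langle v^2,y^n-u-q_n\rangle.\end{aligned}$$
The last two terms have convergent series by Lemma 3.3. Summing and dividing by $\sum_{k\le n}\lambda_k$ gives $\limsup\langle v^1+v^2,z^n-u\rangle\le0$. Since $A+B$ is maximal, every weak cluster point of $\{z^n\}$ lies in $S$. Lemmas 3.3 and 2.1 complete the proof. ∎

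## 4. Sharpness of the Conditions

From now on $\lambda_n=n^{-a}$ with $1/2<a<1$, and constants depend only on $a$. We fix a starting index $L$ that is sufficiently large in terms of $a$.

We first construct the indices $\mu_n$. Put
$$N_j=\lceil\exp(a^{-j})\rceil,\qquad\omega_j=\sqrt{N_j},$$
and call $N_j<n\le N_{j+1}$ the $j$th *window*. Take amplitudes $0\le t_j\le(\log N_j)^{1/4}$, with $t_j=0$ if $N_j\le L$. Set $s_n=0$ for $n\le N_1$. For $N_j\le n\le N_{j+1}$, set
$$s_n=t_j(\varepsilon_n-\varepsilon_{N_{j+1}})\sin\psi_n,\qquad\psi_n=\sum_{N_j<k\le n}\arg(1+\lambda_k+i\omega_j\lambda_k).$$
The phase $\psi$ restarts from zero for each window, and $s_n$ vanishes at both endpoints. Define
$$\mu_n=\lambda_{n+1}+s_{n+1}-s_n,\qquad\text{so that}\qquad D_n=\lambda_{n+1}+s_{n+1}. \tag{4.1}$$

On the $j$th window write $\alpha_n=\omega_j\lambda_n$. Since $N_{j+1}\sim N_j^{1/a}$, we have
$$c\lambda_n\le\alpha_n^2\le N_j^{1-2a},\qquad\alpha_n/3\le\psi_n-\psi_{n-1}\le\alpha_n. \tag{4.2}$$
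In particular $1/n\le C\alpha_n^2$, and Taylor's formula gives
$$s_n-s_{n-1}=t_j\big[(\varepsilon_n-\varepsilon_{N_{j+1}})(\psi_n-\psi_{n-1})\cos\psi_{n-1}+O(\varepsilon_n\alpha_n^2)\big]. \tag{4.3}$$
Hence $|s_n-s_{n-1}|\le C\lambda_n(\log N_j)^{-1/4}$. As $L$ is large, $|s_n-s_{n-1}|\le\lambda_n/2$ for all $n$. Thus $0<\mu_n\le2\lambda_n$ and $\mu_n/\lambda_n\to1$.

Both examples are assembled from linear systems that we call *cells*. A cell consists of a Euclidean space $Y$, a unit vector $e\in Y$, a number $0<\theta\le1/8$, and skew operators $K_n$ on $Y$ for $n>L$. Let $U$ be the skew operator
$$U(y,\rho)=\theta(\rho e,-\langle e,y\rangle)$$
on $Y\times\mathbb R$. Starting from $(y_L,\rho_L)=(0,1)$, define
$$\begin{aligned}(\tilde y_n,\tilde\rho_n)&=(I-\mu_nU)^{-1}(y_n,\rho_n),\\(y_n,\rho_n)&=\big(I+\lambda_n[U+(I+K_n)\oplus0]\big)^{-1}(\tilde y_{n-1},\tilde\rho_{n-1}).\end{aligned} \tag{4.4}$$
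Neither step increases the norm, so all these vectors lie in the unit ball. Written out, (4.4) gives $|\tilde\rho_n-\tilde\rho_{n-1}|\le3\lambda_n$ and
$$(1+\lambda_n)y_n+\lambda_nK_ny_n=y_{n-1}+\theta f_ne,\qquad f_n=(s_n-s_{n-1})\tilde\rho_{n-1}-\theta\lambda_n^2\langle e,y_n\rangle. \tag{4.5}$$
The two terms on the left are orthogonal, and $|f_n|\le\lambda_n$. By induction,
$$\|y_n\|\le\theta,\qquad\lambda_n\|K_ny_n\|\le2\theta. \tag{4.6}$$
If $s_n=s_{n-1}$, then $f_n\langle e,y_n\rangle\le0$, and (4.5) gives
$$\|y_n\|\le\frac{\|y_{n-1}\|}{1+\lambda_n},\qquad\lambda_n\|K_ny_n\|\le2\|y_{n-1}\|. \tag{4.7}$$
Firm nonexpansiveness gives $\sum\|\tilde y_{n-1}-y_n\|^2\le1$. Since $\tilde y_{n-1}-y_n=\lambda_n(y_n+K_ny_n+\theta\rho_ne)$, it follows that
$$\sum_{n>L}\lambda_n^2\|K_ny_n\|^2\le C. \tag{4.8}$$

Call the cell *discharged* if $|\tilde\rho_n|\le1/2$ for all large $n$. If it is not discharged, then $\tilde\rho_n\ge1/4$ for all $n\ge L$. Indeed, at the first violation we would have $0\le\tilde\rho_n<1/4$ and $\|\tilde y_n\|\le2\theta\le1/4$. The norm would then stay below $1/2$.

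A *mode* of frequency $\omega\ge0$ and weight $\kappa>0$ is a complex solution, on an interval of indices, of
$$(1+\lambda_n+i\omega\lambda_n)Z_n=Z_{n-1}+\kappa f_n. \tag{4.9}$$
Suppose that $K_n$ acts on a plane $\mathbb C\subset Y$ as multiplication by $i\omega$, and that $\theta e$ projects to $\kappa$ in this plane. By (4.5), the projection of $y_n$ is then a mode.

We need two lemmas. The first gives a lower bound for the part of the sum (4.8) that a resonant mode uses up.

**Lemma 4.1.** *Suppose that the cell is not discharged. Let $Z$ be a mode of frequency $\omega_j$ and weight $\kappa$ on the $j$th window, with $|Z_n|\le1$ for $N_j\le n\le N_{j+1}$. Then*
$$\kappa^2t_j^2\le C\sum_{N_j<n\le N_{j+1}}\omega_j^2\lambda_n^2|Z_n|^2+CN_j^{a-1}.$$

*Proof.* We may assume $t_j>0$, so $N_j>L$. All sums run over the window. Put
$$\nu_n=|1+\lambda_n+i\alpha_n|-1,\qquad X_n=\exp(i\psi_n)Z_n,\qquad\xi_n=\varepsilon_n/\alpha_n.$$
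By (4.2),
$$\nu_n\le C\alpha_n^2,\qquad\xi_n\le CN_j^{(a-1)/2},\qquad|\xi_{n+1}-\xi_n|\le C\xi_n/n\le C\xi_n\alpha_n^2.$$
Equation (4.9) becomes $(1+\nu_n)X_n-X_{n-1}=\kappa f_n\exp(i\psi_{n-1})$. Multiply by $\xi_n$, take real parts and sum by parts. Since $\sum\varepsilon_n^2\le C$,
$$\begin{aligned}\kappa\sum\xi_nf_n\cos\psi_{n-1}&\le C\sum\varepsilon_n\alpha_n|Z_n|+CN_j^{(a-1)/2}\\&\le C\Big(\sum\alpha_n^2|Z_n|^2\Big)^{1/2}+CN_j^{(a-1)/2}.\end{aligned} \tag{4.10}$$
On the other hand, (4.2), (4.3) and $\tilde\rho_{n-1}\ge1/4$ give
$$\sum\xi_nf_n\cos\psi_{n-1}\ge\frac{t_j}{12}\sum\varepsilon_n(\varepsilon_n-\varepsilon_{N_{j+1}})\cos^2\psi_{n-1}-Ct_jN_j^{1/2-a}-CN_j^{(a-1)/2}. \tag{4.11}$$

Consider a dyadic interval contained in $(N_j,N_{j+1}/4]$. On it, $\varepsilon_n-\varepsilon_{N_{j+1}}\ge\varepsilon_n/2$. By (4.2), the increments of $\psi$ there are small, lie within a factor $6$ of each other, and have a large sum. Hence $\cos^2\psi_{n-1}\ge1/2$ for a fixed proportion of its indices. The interval therefore contributes at least $c/\log N_{j+1}$ to the sum on the right of (4.11).

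There are at least $c\log N_{j+1}$ such intervals. So the right side of (4.11) is at least $ct_j-CN_j^{(a-1)/2}$. Together with (4.10), this proves the lemma for $\kappa\le1$. Since a weight is the length of a projection of $\theta e$, we include $\kappa\le1$ in the definition of a mode. ∎

The second lemma shows that at any given time only a few frequencies respond strongly.

**Lemma 4.2.** *Suppose that $t_j\le1$ for all $j$. A mode that starts from $Z_{n_0}=0$, with $n_0\ge L$, satisfies*
$$|Z_n|\le C\kappa\varepsilon_n(1+\omega)$$
*and, if $\omega>0$,*
$$\omega\lambda_n|Z_n|\le C\kappa\min\{\varepsilon_n,\ \lambda_n+1/\omega\}.$$

*Proof.* Put $\alpha_n=\omega\lambda_n$, $\zeta_n=1+\lambda_n+i\alpha_n$ and $\nu_n=|\zeta_n|-1$. Then $\nu_n\ge\lambda_n$ and $\nu_n\ge\frac13\min\{\alpha_n,\alpha_n^2\}$.

We use the following comparison, which is immediate by induction. Suppose that $b_n>0$ and
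$$|\zeta_nX_n-X_{n-1}|\le\nu_nb_n,\qquad b_{n-1}\le(1+\lambda_n/2)b_n,\qquad|X_{n_0}|\le2b_{n_0}.$$
Then $|X_n|\le2b_n$. Every choice of $b_n$ below satisfies $b_{n-1}/b_n\le1+C/n\le1+\lambda_n/2$.

By (4.5), $f_n=s_n\tilde\rho_n-s_{n-1}\tilde\rho_{n-1}+O(\varepsilon_n\lambda_n)$. Hence $X_n=Z_n/\kappa-s_n\tilde\rho_n$ satisfies
$$|\zeta_nX_n-X_{n-1}|\le C\varepsilon_n(\lambda_n+\alpha_n).$$
The choice $b_n=C\varepsilon_n(1+\omega)$ proves the first assertion. The choice $b_n=C\varepsilon_n(1+1/\alpha_n)$ gives $\alpha_n|Z_n|\le C\kappa\varepsilon_n$ whenever $\alpha_n\le1$.

Finally, take $X_n=Z_n/\kappa$ and $b_n=3\lambda_n(\alpha_n^{-1}+\alpha_n^{-2})$. This gives $\alpha_n|Z_n|\le6\kappa(\lambda_n+1/\omega)$. When $\alpha_n>1$, the right side is at most $12\kappa\lambda_n\le C\kappa\varepsilon_n$. ∎

We now put together cells $Y_g$, $g\ge1$, with unit vectors $e_g$ and $\theta_g=8^{-g}$. From here on $Y=\bigoplus_gY_g$. On $Y\times\ell^2$ define
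$$\mathcal U(y,r)=\Big(\sum_g\theta_g(1+r_g)e_g,\ \big(-\theta_g\langle e_g,y\rangle\big)_g\Big).$$
This map is continuous and affine with skew linear part, so both $\mathcal U$ and $-\mathcal U$ are monotone. In the variable $\rho=1+r_g$ it acts on the $g$th cell as $U$. By (4.4) and (4.6), the cell orbits combine into points $(y_n,r_n)$ and $(\tilde y_n,\tilde r_n)$ of $Y\times\ell^2$.

The following observation will finish both examples.

(∗) *Suppose that infinitely many cells are discharged, and that $\tilde r_n$, $n\ge L$, is the $\ell^2$ component of an orbit of (1.2). Then $\|z^n\|\to\infty$ for every $x^0$.*

Indeed, infinitely many coordinates of the averages of $\tilde r_n$ have upper limit at most $-1/2$, so the norms of these averages tend to infinity. By nonexpansiveness, every other orbit stays within a bounded distance of this one.

**Theorem 4.3.** *If $\phi_n>0$ increases to infinity, there are indices (4.1) with $|s_{n+1}|\le\phi_n\varepsilon_n$, and affine maximal monotone operators $A$ and $B$, such that $\operatorname{dom}(B)=H$, $S\ne\emptyset$, and $\|z^n\|\to\infty$ for every $x^0$.*

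*Proof.* Choose $j(1)<j(2)<\cdots$ with $N_{j(1)}>L$ and
$$t_{j(g)}:=g8^g\le\min\{\phi_{N_{j(g)}},(\log N_{j(g)})^{1/4}\}.$$
Let all other amplitudes be zero. Take $Y_g=\mathbb C$ and $e_g=1$, and let $K_n$ act on $Y_g$ as $i\omega_{j(g)}$ for every $n$. The direct sum $K$ of these operators is skew-adjoint. Put
$$A=\mathcal U+(I+K)\oplus0,\qquad B=-\mathcal U.$$
Then $S=\{0\}\times\ell^2$, and $(\tilde y_n,\tilde r_n)$ is an orbit of (1.2). If the $g$th cell is not discharged, Lemma 4.1 and (4.8) give $g^2=\theta_g^2t_{j(g)}^2\le C$. Hence (∗) applies. ∎

For bounded $\phi$, Theorem 3.4 rules out any example satisfying (Q). We shall instead use each direction $e_g$ many times, with a new rotation each time. Two extra coordinates make these rotations parts of a single monotone operator.

**Theorem 4.4.** *Let $0<\phi_n\le1$ be nonincreasing, with $\sum_m\phi_{T_m}^2=\infty$. There are indices (4.1) with $|s_{n+1}|\le\phi_n\varepsilon_n$, and operators $A$ and $B$, such that $A$, $B$, $A+B$ are maximal monotone, $S\neq\emptyset$, and $\|z^n\|\to\infty$ for every $x^0$.*

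*Proof. Step 1: the cells.* Define
$$L_1=L,\qquad M_m=L_m^8,\qquad L_{m+1}=2N_{2M_m}.$$
Call $L_m<n\le L_{m+1}$ the $m$th *stage*. It contains the windows $M_m\le j<2M_m$. Give these windows the amplitude $t_j=\phi_{L_{m+1}}$, and let all other amplitudes vanish. Then $|s_{n+1}|\le\phi_n\varepsilon_n$.

Since $L_{m+1}\le2^{2^{2^{L_m}}}$, we have $L_{m+1}\le T_{m_0+3m}$ for some $m_0$. By monotonicity, $\sum_m\phi_{L_{m+1}}^2=\infty$. Split the positive integers into consecutive finite sets $\mathcal M_1,\mathcal M_2,\dots$ with
$$\theta_g^2\sum_{m\in\mathcal M_g}\phi_{L_{m+1}}^2\ge g.$$
Let
$$Y_g=\mathbb Re_g\oplus\bigoplus_{m\in\mathcal M_g}F_m,\qquad\dim F_m=2M_m-1.$$
For $m\in\mathcal M_g$, identify $\mathbb Re_g\oplus F_m$ isometrically with $\mathbb C^{M_m}$ so that $e_g=M_m^{-1/2}(1,\dots,1)$. Label the coordinates by $M_m\le j<2M_m$. During stage $m$, let $K_n$ multiply coordinate $j$ by $i\omega_j$ and vanish on the orthogonal complement of this space in $Y$.

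During stage $m$, these coordinates of $y_n$ are modes of weight $\kappa=\theta_gM_m^{-1/2}$. If the $g$th cell is not discharged, we sum Lemma 4.1 over all its windows and use (4.8). This gives
$$g\le\sum_{m\in\mathcal M_g}M_m\,\frac{\theta_g^2}{M_m}\,\phi_{L_{m+1}}^2\le C.$$
Thus all but finitely many cells are discharged.

*Step 2: three estimates.* First,
$$\|y_n\|\le1,\qquad\|K_ny_n\|\le2/\lambda_n,\qquad\|y_n\|\to0. \tag{4.12}$$
The bounds follow from (4.6). For the limit, fix $g$. Eventually $K_n=0$ on $Y_g$. From then on, the component of $y_n$ in $Y_g\ominus\mathbb Re_g$ is divided by $1+\lambda_n$ at each step. The component along $e_g$ is a mode of frequency zero. It is the sum of a decaying homogeneous solution and a term that is $O(\varepsilon_n)$ by Lemma 4.2. So the $Y_g$ component tends to zero, and dominated convergence applies by (4.6).

Next let $m\ge2$, $m\in\mathcal M_g$ and $M=M_m$. We have $s_n=0$ for $L_m/2\le n\le N_M$. Since $a<1$,
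$$\prod_{L_m/2<k\le n}(1+\lambda_k)^{-1}\le n^{-10}\qquad(n\ge L_m).$$
Therefore (4.7) gives
$$\|y_n\|\le n^{-10},\qquad\|K_ny_n\|\le Cn^{-9}\qquad(L_m<n\le N_M). \tag{4.13}$$

Finally, we claim that throughout stage $m$,
$$|\langle K_ny_n,e_g\rangle|\le C\Big(1+\frac{\varepsilon_n}{M\lambda_n}\Big). \tag{4.14}$$
Write the vector of the $M$ modes as a solution $y_n'$ of the homogeneous equation plus modes $Z_n^j$ that vanish at $L_m$. By the preceding product bound, $\lambda_n\|K_ny_n'\|\le\|y_{n-1}'\|\le(n-1)^{-10}$.

To estimate $\sum_j\omega_j\lambda_n|Z_n^j|$, we apply Lemma 4.2 in three ranges.

* The terms with $N_j\le n^a$ sum to at most $C\kappa\varepsilon_n\lambda_n\sum_{N_j\le n^a}N_j\le C\kappa\varepsilon_n$.
* There are at most $C$ terms with $n^a<N_j<n^2$, and each is at most $C\kappa\varepsilon_n$.
* Each term with $N_j\ge n^2$ is at most $C\kappa\lambda_n$.

The total is at most $C\kappa(\varepsilon_n+M\lambda_n)$. Every coordinate of $e_g$ equals $M^{-1/2}$, and $\kappa\le M^{-1/2}$, so (4.14) follows.

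*Step 3: one monotone graph.* Put
$$\tau_n=\frac{\varepsilon_n}{(\log\log n)^{3/4}},\qquad\beta_n=\frac{\varepsilon_n^2}{(\log\log n)^{5/4}},\qquad\chi_n=\sum_{k>n}\beta_k\sim\frac4{(\log\log n)^{1/4}}.$$
For $n\ge L$, the sequences $\tau_n$, $\chi_n$ and $\beta_n/\lambda_n$ decrease to zero, and $\tau_n/\lambda_n$ increases. Moreover, $\beta_n\chi_n\ge\tau_n^2$ and $\tau_n^2/\lambda_n\to0$. In $Y\times\mathbb R^2$ define
$$u_n=(y_n,\chi_n,\tau_n),\qquad w_n=\Big(K_ny_n,\ \frac{\beta_n}{\lambda_n},\ -\frac{\tau_n}{\lambda_n}\Big)\qquad(n>L).$$

We show that the pairs $(u_n,w_n)$ form a monotone set. For $k<l$, the $\chi$ coordinate contributes nonnegatively, so $\langle w_l-w_k,u_l-u_k\rangle\ge\Sigma-\Delta$, where
$$\Sigma=\Big(\frac{\tau_l}{\lambda_l}-\frac{\tau_k}{\lambda_k}\Big)(\tau_k-\tau_l)>0,\qquad\Delta=\langle K_ly_l,y_k\rangle+\langle K_ky_k,y_l\rangle.$$
If $k$ and $l$ lie in the same stage, then $\Delta=0$ by skewness. Otherwise $k\le L_m<l\le L_{m+1}$ for some $m\ge2$. Let $M=M_m$ and $m\in\mathcal M_g$.

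Suppose that $l\le N_M$. By (4.12) and (4.13), $|\Delta|\le Cl^{-9}$. Replacing $k$ by $l-1$ can only decrease $\Sigma$, so
$$\Sigma\ge\frac{c\,\tau_l^2}{l^2\lambda_l}\ge cl^{-3}\ge|\Delta|.$$

Suppose that $l>N_M$. We have $\tau_k\ge1/L_m=M^{-1/8}$ and $\log\log l\le CM$. Since $l>\exp(a^{-M})$ and $M$ is large, we also have
$$\tau_l\le\frac{\tau_k}2,\qquad\frac{\tau_k}{\lambda_k}\le\frac{\tau_l}{2\lambda_l},\qquad\frac{\varepsilon_l}{\lambda_l}\ge M^2.$$
Consequently,
$$\Sigma\ge\frac{\tau_k\tau_l}{4\lambda_l}\ge cM^{-7/8}\,\frac{\varepsilon_l}{\lambda_l}.$$
By (4.5), $y_k\perp F_m$, because $k$ precedes stage $m$. Thus $\langle K_ly_l,y_k\rangle=\langle K_ly_l,e_g\rangle\langle e_g,y_k\rangle$. Now (4.12) and (4.14) give
$$|\Delta|\le C\Big(1+\frac{\varepsilon_l}{M\lambda_l}\Big)+2M\le CM^{-1}\,\frac{\varepsilon_l}{\lambda_l}.$$
Since $M\ge L^8$ is large, again $|\Delta|\le\Sigma$.

*Step 4: an extension with maximal sum.* Let $\Lambda\ge I$ be the self-adjoint operator in $Y$ that multiplies $Y_g$ by the largest frequency used in that cell. Then $\|K_ny\|\le\|\Lambda y\|$ for all $n$ and all $y\in\operatorname{dom}(\Lambda)$. For each $(y,\chi)\in\operatorname{dom}(\Lambda)\times\mathbb R$ we adjoin to our graph the pair
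$$\big((y,\chi,0),\ (\Lambda y,\chi,-\Phi)\big),$$
with $\Phi=\Phi(y,\chi)\ge0$ to be chosen. The new pairs are monotonically related to one another for any choice of $\Phi$. Such a pair is monotonically related to $(u_n,w_n)$ exactly when
$$\Big[\langle K_ny_n-\Lambda y,y_n-y\rangle+\Big(\frac{\beta_n}{\lambda_n}-\chi\Big)(\chi_n-\chi)-\frac{\tau_n^2}{\lambda_n}\Big]+\Phi\tau_n\ge0.$$

If $(y,\chi)=0$, the bracket equals $(\beta_n\chi_n-\tau_n^2)/\lambda_n\ge0$. Otherwise it tends to $\langle\Lambda y,y\rangle+\chi^2>0$, because $\|y_n\|\to0$ and $|\langle K_ny_n,y\rangle|\le\|y_n\|\|\Lambda y\|$. It is therefore negative for only finitely many $n$. As $\tau_n>0$, a large $\Phi$ works for all $n$.

Let $G$ be a maximal monotone extension of the enlarged graph, and let $\mathcal N$ be the normal cone operator of the hyperplane $\{\tau=0\}$. The monotone operator $G+\mathcal N$ extends the maximal monotone operator
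$$(y,\chi,0)\mapsto\{(\Lambda y,\chi)\}\times\mathbb R,$$
and hence equals it.

*Step 5: the operators.* Let $H=Y\times\ell^2\times\mathbb R^2$. Regard $G$, $\mathcal N$ and $\mathcal U$ as operators in $H$ by taking their direct sums with zero on the remaining factors. Let $P_Y$ be the orthogonal projection onto $Y$, and set
$$A=\mathcal U+P_Y+G,\qquad B=-\mathcal U+\mathcal N.$$
Both operators are maximal monotone. By Step 4, so is $A+B=P_Y+G+\mathcal N$, and $S=\{0\}\times\ell^2\times\{0\}$.

For $n\ge L$ put $x^n=(\tilde y_n,\tilde r_n,\chi_n,0)$. From (4.4), $w_n\in Gu_n$ and $\chi_{n-1}=\chi_n+\beta_n$, we obtain
$$J_A^{\lambda_n}x^{n-1}=(y_n,r_n,\chi_n,\tau_n),\qquad J_B^{\mu_n}(y_n,r_n,\chi_n,\tau_n)=x^n.$$
Thus $\{x^n\}$ is an orbit of (1.2). Step 1 and (∗) complete the proof. ∎

*Proof of Theorem 3.2.* A positive monotone sequence satisfying (3.1) is nonincreasing, and a bounded sequence is dominated by a constant. Sufficiency in (a) and (b) therefore follows from Theorem 3.4.

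For necessity in (b), apply Theorem 4.3. For necessity in (a), apply Theorem 4.4 to $\min\{1,\phi_1,\phi_n\}$, which is nonincreasing and still violates (3.1). In both cases $\mu_n/\lambda_n\to1$. Since $\phi_n\ge1/\log n$ eventually, (4.1) gives $|D_n|\le\lambda_{n+1}+\phi_n\varepsilon_n=O(\phi_n\varepsilon_n)$. Hence the indices are admissible. ∎

**Remark 4.5.** Theorem 3.2 characterizes rates rather than individual sequences. Particular sequences with slower tails, such as some of those covered by Theorem 3.1, still give convergence. Theorem 3.4 includes $\lambda_n=1/n$, but we do not claim that it is sharp for that sequence or in finite dimensions.
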